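# A short proof of the layer-wise Lipschitz certificate for 1D convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli, Gramlich and Allgöwer bound the Lipschitz constant of a 1D convolutional neural network (CNN) using one linear matrix inequality (LMI) per convolutional or fully connected layer. Existing proofs estimate the gains of the pooling layers separately and then combine them with the LMIs. We show that these estimates are unnecessary. Summed over time, each LMI is an inequality between two arbitrary signals. The choice of one signal accounts for maximum pooling, and the choice of the other for average pooling. This proves the certificate in full, and it also relaxes the requirement that weights be diagonal at maximum pooling layers.

## 1. Introduction

The Lipschitz constant of a neural network bounds the effect of input perturbations. Fazlyab et al. (2019) estimated it by a semidefinite program (SDP) built on the slope restriction of the activations, with multipliers that must be diagonal (Pauli et al., 2022). For 1D CNNs, Pauli et al. (2023a) realized convolutions in state space, which makes their LMIs independent of the signal length, and they included pooling.

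That paper states its result in two forms. The abstract form, its Theorem 1, assumes an inequality for every layer and adds them up. Its proof is a single identity, which we do not claim to shorten and which we record in the Appendix. The concrete form, the corollary in its Section 3.4, derives the Lipschitz bound from LMIs in the network weights. Its proof occupies the rest of Section 3 and three appendices, and it is the statement that Pauli et al. (2023b) quote as the theorem. This is the form whose proof we simplify.

The shortest earlier route known to us is that of Pauli et al. (2024), also used by Pauli et al. (2026). It replaces the original coupling matrix by a chain of inequalities between quadratic value functions. It still needs a dissipation inequality for the convolution and a weighted gain bound for each kind of pooling; see Lemma 8 and Corollary 9 in the arXiv version of Pauli et al. (2026).

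We keep that chain and obtain every link in it from the LMI alone. The idea is to attach maximum pooling to the layer *before* it and average pooling to the layer *after* it, and then to test the LMI on signals other than the layer's actual input and output increments. The tools are classical: telescoping a storage function (Willems, 1972), unpooling (Zeiler and Fergus, 2014), and polyphase decomposition (Vaidyanathan, 1993). Our contribution is their use in place of the pooling estimates. Section 2 fixes the setting, Section 3 gives the proof, and Section 4 works out an example.

**Notation:** A *signal* is a finitely supported sequence $u=(u_k)_{k\in\mathbb Z}$ in $\mathbb R^c$. The coordinates of $\mathbb R^c$ are its *channels*. A signal of length $N$ vanishes outside $k=0,\dots,N-1$, and a vector is a signal of length one. For a symmetric matrix $X$ and a kernel $K=(K_0,\dots,K_{\ell-1})$, let
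$$
V_X(u)=\sum_{k\in\mathbb Z}u_k^\top Xu_k,\qquad (K*u)_k=\sum_{j=0}^{\ell-1}K_ju_{k-j}.
$$
Given two network inputs, $\Delta w=w_a-w_b$ is the resulting difference in a signal $w$.

## 2. Problem statement

A *convolutional layer* maps a signal $w$ of length $N$ to the signal of length $N$ with samples $\phi(b+(K*w)_k)$. The activation $\phi$ acts entrywise and is slope-restricted on $[0,1]$, which means that $\phi(s)-\phi(t)$ lies between $0$ and $s-t$ for all real $s,t$. A *fully connected layer* is the case $N=\ell=1$, with weight matrix $K_0=W$. The *pooling layers* act channelwise on disjoint windows whose size divides the signal length:
$$
(\mathcal P^{\rm av}_m w)_k=\frac1m\sum_{r=0}^{m-1}w_{mk+r},\qquad
(\mathcal P^{\max}_q w)_k=\max_{0\le r<q}w_{qk+r}.
$$

The network $\mathrm{CNN}_\theta$ first applies $p$ convolutional layers and any number of pooling layers, in any order. A flattening map $\mathcal F$ then stacks the $N_p$ remaining samples into one vector. Fully connected layers follow, the last with $\phi=\mathrm{id}$. We number only the convolutional and fully connected layers, by $i=1,\dots,l$.

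**Problem 1.** Certify a value $\gamma>0$ such that $\|\mathrm{CNN}_\theta(w_a^0)-\mathrm{CNN}_\theta(w_b^0)\|_2\le\gamma\|w_a^0-w_b^0\|_2$ for all inputs.

If layer $i$ has kernel $K^i$ of size $\ell_i$ and $c_{i-1}$ input channels, its state space matrices are
$$
\begin{bmatrix}A_i&B_i\end{bmatrix}=\begin{bmatrix}0&I_{(\ell_i-1)c_{i-1}}\end{bmatrix},\qquad
\begin{bmatrix}C_i&D_i\end{bmatrix}=\begin{bmatrix}K^i_{\ell_i-1}&\cdots&K^i_0\end{bmatrix},\tag{1}
$$
where $B_i$, $D_i$ and the zero block each have $c_{i-1}$ columns.

## 3. Lipschitz bounds for 1D CNNs from a single inequality

**Theorem 1** (Pauli et al., 2023a). *Let $\tilde\gamma>0$, $X_0=\tilde\gamma^2I$ and $X_l=I$. Suppose that symmetric matrices $X_i$, $P_i$ and diagonal matrices $\Lambda_i\succeq0$ satisfy*
$$
M_i:=\begin{bmatrix}
P_i-A_i^\top P_iA_i&-A_i^\top P_iB_i&-C_i^\top\Lambda_i\\
-B_i^\top P_iA_i&X_i^--B_i^\top P_iB_i&-D_i^\top\Lambda_i\\
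-\Lambda_iC_i&-\Lambda_iD_i&2\Lambda_i-X_i
\end{bmatrix}\succeq0,\qquad i=1,\dots,l,\tag{2}
$$
*where $X_i^-=X_{i-1}$, except that $X_{p+1}^-=I_{N_p}\otimes X_p$. Suppose also that $X_i$ is diagonal whenever maximum pooling occurs between layers $i$ and $i+1$. Then $\mathrm{CNN}_\theta$ is $\gamma$-Lipschitz with $\gamma=\tilde\gamma/\sqrt{\bar m}$, where $\bar m$ is the product of the window sizes of all average pooling layers.*

The original statement is recovered by writing $X_i=-\widetilde Q_i$ for convolutional layers and $X_i=-Q_i$ for fully connected ones. For $\ell_i=1$, the first block row and column of (2) are empty, which gives its fully connected LMI. Taking $\Lambda_l=I$ gives its last-layer LMI. Its assumptions $P_i\succ0$ and $\Lambda_i\succ0$ are not needed. A similar realization $(EAE^{-1},EB,CE^{-1},D)$ reduces to (1) by congruence with $\operatorname{blkdiag}(E,I,I)$, which replaces $P$ by $E^\top PE$.

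To prove the theorem, merge adjacent pooling layers of the same kind by multiplying their window sizes. Then group the network into *stages*
$$
w^i=\mathcal P^{\max}_{q_i}\,\phi_i\big(b_i+K^i*\mathcal P^{\rm av}_{m_i}w^{i-1}\big).\tag{3}
$$
Window size one means no pooling, and in stage $p+1$ the map $\mathcal F$ follows $\mathcal P^{\rm av}_{m_i}$. This grouping exists unless a maximum pooling layer comes first or directly follows average pooling. We treat that case at the end of Section 3.3.

It suffices to show that, for any two inputs,
$$
V_{X_i}(\Delta w^i)\le\frac1{m_i}V_{X_{i-1}}(\Delta w^{i-1}),\tag{4}
$$
since chaining gives $\|\Delta w^l\|_2^2\le\tilde\gamma^2\|\Delta w^0\|_2^2/\bar m$. Fix a stage $i$ and drop its index from the matrices and window sizes.

### 3.1 The summed LMI for convolutional and fully connected layers

Let $u$ and $v$ be *arbitrary* signals with the layer's numbers of input and output channels, and stack $x_k=(u_{k-\ell+1},\dots,u_{k-1})$. By (1), $Ax_k+Bu_k=x_{k+1}$ and $Cx_k+Du_k=(K*u)_k$. Evaluating (2) at $(x_k,u_k,v_k)$ therefore gives
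$$
0\le x_k^\top Px_k-x_{k+1}^\top Px_{k+1}+u_k^\top X^-u_k-v_k^\top Xv_k-2v_k^\top\Lambda\big((K*u)_k-v_k\big).
$$
In the sum over $k\in\mathbb Z$, the terms with $P$ cancel, leaving
$$
V_X(v)+2\sum_k v_k^\top\Lambda\big((K*u)_k-v_k\big)\le V_{X^-}(u).\tag{5}
$$
It remains to choose $v$ and $u$.

### 3.2 The choice of $v$ for activations and maximum pooling layers

Let $y=K*\mathcal P^{\rm av}_m\Delta w^{i-1}$, with $\mathcal F$ inserted if $i=p+1$. Wherever the activation is evaluated, $y_k$ is the increment of its argument.

Consider one channel and one maximum pooling window, and let $\alpha_k,\beta_k$ be the activation values there for the two inputs. The corresponding entry of $\Delta w^i$ is $\delta=\max_k\alpha_k-\max_k\beta_k$. Pick a position $k^*$ where the larger of these two maxima is attained. Then $\delta$ lies between $0$ and $\alpha_{k^*}-\beta_{k^*}$. By slope restriction, it also lies between $0$ and this channel's entry of $y_{k^*}$.

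Define $v$ by placing each such $\delta$ at its position $k^*$ in its channel, with zeros elsewhere. Every entry of $v$ then lies between $0$ and the same entry of $y$. Since $\Lambda\succeq0$ is diagonal,
$$
v_k^\top\Lambda(y_k-v_k)\ge0\qquad\text{for all }k\in\mathbb Z.\tag{6}
$$
Moreover,
$$
V_X(v)=V_X(\Delta w^i).\tag{7}
$$
Indeed, $v=\Delta w^i$ if $q=1$. If $q>1$, then $X$ is diagonal, and entries have only been moved within their channels.

### 3.3 The choice of $u$ for average pooling layers

Split $\Delta w^{i-1}$ into the $m$ signals $u^r_k=\Delta w^{i-1}_{mk+r}$, $r=0,\dots,m-1$, and flatten each of them if $i=p+1$. Every sample is used exactly once, and convolution and flattening are linear, so
$$
\sum_r V_{X^-}(u^r)=V_{X_{i-1}}(\Delta w^{i-1}),\qquad \frac1m\sum_rK*u^r=y.
$$
The left side of (5) is affine in $u$. Averaging (5) over the $m$ pairs $(u^r,v)$ thus yields
$$
V_X(v)+2\sum_kv_k^\top\Lambda(y_k-v_k)\le\frac1mV_{X_{i-1}}(\Delta w^{i-1}).\tag{8}
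$$
By (6) and (7), this implies (4).

Finally, suppose that a maximum pooling layer comes first or directly follows average pooling, and that it lies between layers $i$ and $i+1$, with $i=0$ allowed. Then $X_i$ is diagonal. Also $X_i\succeq0$, by (5) for layer $i+1$ with $v=0$. Just before this pooling layer, insert an identity layer with $X^-=X=\Lambda=X_i$. Its LMI
$$
\begin{bmatrix}X_i&-X_i\\-X_i&X_i\end{bmatrix}\succeq0
$$
holds. These insertions bring the network into the form (3) without changing its input-output map, which completes the proof of Theorem 1. ∎

**Remark.** The original proof computes the gain of average pooling by diagonal dominance and transfers it to matrix weights by a factorization. It derives a second quadratic constraint for maximum pooling, and it inserts both into a coupling matrix that is then rescaled. The later value function argument removes the coupling matrix. Here the two pooling estimates disappear as well: apart from the LMI itself, the only inequality behind (4) is the sign condition (6).

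### 3.4 Semidefinite program with non-diagonal weights

Minimizing $\tilde\gamma^2$ under the hypotheses of Theorem 1 is an SDP. Pauli et al. (2023a) remark that diagonal weights lose directional information. For networks of the form (3), our proof uses diagonality of $X_i$ only in (7), so the restriction is easy to relax while keeping the constraints linear.

**Corollary 2.** *Let the network have the form (3). At any stage with $q_i>1$, Theorem 1 remains true for $X_i=\Sigma_i+Z_i$ with $\Sigma_i$ diagonal and $Z_i\succeq0$, provided the lower right block of $M_i$ is replaced by $2\Lambda_i-\Sigma_i-q_iZ_i$.*

**Proof.** Inequalities (6) and (8) now give $V_{\Sigma+qZ}(v)\le V_{X_{i-1}}(\Delta w^{i-1})/m$. As in (7), $V_\Sigma(\Delta w^i)=V_\Sigma(v)$. Each sample of $\Delta w^i$ is the sum of the $q$ samples of $v$ in its window, so $V_Z(\Delta w^i)\le qV_Z(v)$ by Cauchy–Schwarz. Hence (4) holds. ∎

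The Cauchy–Schwarz step is a form of the pinching inequality (Hayashi, 2002). The choice $Z_i=0$ returns Theorem 1.

## 4. Example

Take a one-channel input of length two. Apply a ReLU convolution with $\ell=1$ and $K_0=(1,-1)^\top$, then $\mathcal P_2^{\max}$, and then the output weight $e^\top=(1,1)$, all without biases. The network is
$$
f(s,t)=\max(s,t,0)+\max(-s,-t,0).
$$
Since $f(1,-1)-f(0,0)=2$, its Lipschitz constant is at least $\sqrt2$.

*Diagonal weights.* Evaluating $M_2$ at $(e,2)$ gives $e^\top X_1e\ge4$. Evaluating $M_1$ at $(1,K_0)$ gives $\gamma^2\ge K_0^\top X_1K_0$. For diagonal $X_1$, both quadratic forms equal its trace, so Theorem 1 certifies nothing below $\gamma=2$.

*Non-diagonal weights.* In Corollary 2, choose $\Sigma_1=0$, $Z_1=ee^\top$, $\Lambda_1=2I$, $\Lambda_2=1$ and $\gamma^2=2$. Then $M_1=2gg^\top$ and $M_2=hh^\top$, with $g=(1,-1,1)^\top$ and $h=(1,1,-1)^\top$. This certifies the exact constant $\sqrt2$.

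The example also shows that Theorem 1 needs diagonality even when maximum pooling does not immediately follow the convolution. Insert $\mathcal P_2^{\rm av}$ before $\mathcal P_2^{\max}$ and use inputs of length four. The choice $X_1=ee^\top$, $\Lambda_1=I$, $\Lambda_2=1$, $\tilde\gamma=1$ satisfies (2), with $M_1=gg^\top$ and $M_2=hh^\top$, and would give $\gamma=1/\sqrt2$. However, the inputs $(1,1,-1,-1)$ and $0$ exhibit gain $1$.

## 5. Conclusion and future work

The layer-wise certificate for 1D CNNs follows from the summed LMI (5), tested on the polyphase components of the input increment and on the unpooled output increment. The same argument admits non-diagonal weights at maximum pooling layers. How much these improve the bounds for trained networks remains to be measured.

## References

- M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS* 32, 2019.
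- M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A* 35, 2002.
- P. Pauli, A. Koch, J. Berberich, P. Kohler, and F. Allgöwer. Training robust neural networks using Lipschitz bounds. *IEEE Control Systems Letters* 6, 2022. arXiv:2005.02929.
- P. Pauli, D. Gramlich, and F. Allgöwer. Lipschitz constant estimation for 1D convolutional neural networks. *L4DC*, PMLR 211:1321–1332, 2023a. arXiv:2211.15253.
- P. Pauli, R. Wang, I. R. Manchester, and F. Allgöwer. Lipschitz-bounded 1D convolutional neural networks using the Cayley transform and the controllability Gramian. *IEEE CDC*, 5345–5350, 2023b. arXiv:2303.11835.
- P. Pauli, D. Gramlich, and F. Allgöwer. Lipschitz constant estimation for general neural network architectures using control tools. arXiv:2405.01125, 2024.
- P. Pauli, R. Wang, I. R. Manchester, and F. Allgöwer. LipKernel: Lipschitz-bounded convolutional neural networks via dissipative layers. *Automatica* 188:112959, 2026. arXiv:2410.22258.
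- P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.
- J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.* 45, 1972.
- M. D. Zeiler and R. Fergus. Visualizing and understanding convolutional networks. *ECCV*, 2014.

## Appendix: The abstract coupling theorem

The following statement and argument are those of Pauli et al. (2023a, Theorem 1). Neither is used above.

**Theorem 3.** *Let $w^0,\dots,w^n$ be the vectorized signals of a cascade of $n$ layers, pooling layers included, and let $\gamma>0$. Suppose that, with symmetric $Q_i,R_i$ and arbitrary $S_i$, all increments satisfy*
$$
s_i:=(\Delta w^i)^\top Q_i\Delta w^i+2(\Delta w^i)^\top S_i\Delta w^{i-1}+(\Delta w^{i-1})^\top R_i\Delta w^{i-1}\ge0,\qquad i=1,\dots,n.
$$
*Let $H$ be the symmetric block-tridiagonal matrix with diagonal blocks $\gamma^2I-R_1,\,-Q_1-R_2,\,\dots,\,-Q_{n-1}-R_n,\,-Q_n-I$ and subdiagonal blocks $-S_1,\dots,-S_n$. If $H\succeq0$, then the cascade is $\gamma$-Lipschitz.*

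**Proof.** With $\zeta=(\Delta w^0,\dots,\Delta w^n)$, we have $\gamma^2\|\Delta w^0\|_2^2-\|\Delta w^n\|_2^2=\zeta^\top H\zeta+\sum_is_i\ge0$. ∎
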